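# A single-compartment conductance-based neuron can be an ideal differentiator, but not an ideal integrator, of bounded inputs

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Neurons are called integrators when their firing rate follows the mean of the input and differentiators when it follows the fluctuations. We show that single-compartment models with Hodgkin-Huxley-type gates attain only one of these two ideals. Around any current that evokes periodic firing, some arbitrarily small bounded inputs have equal means but produce different rates. The worst-case discrepancy has a lower bound that is independent of the gating kinetics and of the number of channel types. For fixed gating exponents, a proportional *f-I* curve and fluctuations of half the mean, it is $e^{-O(M\log M)}$, where $M$ measures the available ionic current relative to the mean input, and an explicit neuron achieves $e^{-cM}$. In contrast, a neuron with three conductances and one gate differentiates exactly over an interval of currents: adding a constant to the input only shifts its voltage trace.

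## Introduction

A neuron may report how much input it receives, or it may report how that input fluctuates. Lundstrom et al. (2007) showed that the Hodgkin-Huxley (HH) model can do either. They found an approximately planar boundary in the space of maximal conductances. On one side the model fires to constant current and its rate is comparatively insensitive to input variance. On the other side it fires repetitively only when the input fluctuates. They called these regimes integration and differentiation, and regarded them as parts of a spectrum.

The HH model reaches neither end of this spectrum. Its *f-I* curves always move somewhat with the variance, and its response to fluctuations changes with the mean. We ask how far the two regimes could be improved if every property of the channels were ours to choose.

Both ends are familiar from abstract models. For positive inputs, the rate of the leakless integrate-and-fire model depends only on the mean (Knight, 1972). Sodium inactivation can make the spike threshold follow the membrane potential (Platkiewicz and Brette, 2011), and adaptive-threshold models can be invariant to the scale of their input (Brette, 2012). For conductance-based models, later work has refined the classification. Lundstrom et al. (2009) found neurons that fire to constant current yet remain sensitive to variance, and traced this to a separation of time scales. Hong et al. (2008) related variance sensitivity to linear/nonlinear coding models, and Bainier et al. (2026) derived a threshold for excitable systems built on high-pass feedback. We know of no earlier bound on variance sensitivity that holds for arbitrary channel kinetics.

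Here we find that the two ends differ. Finite conductance rules out ideal integration, and an example shows that our quantitative form of this statement is optimal up to a logarithm in the exponent. Ideal differentiation over an interval of currents is attained exactly. Throughout, we consider all inputs of bounded amplitude, rather than one family of Gaussian stimuli.

## The two ends of the spectrum

We consider neurons with finitely many conductances and gates:

$$C\frac{dV}{dt}=I(t)-I_{ion}(V,x),\qquad I_{ion}=\sum_i G_i\,a_i(V)\,P_i(x)\,(V-E_i), \tag{1}$$

$$\frac{dx_j}{dt}=\alpha_j(V)(1-x_j)-\beta_j(V)\,x_j . \tag{2}$$

Here $G_i\ge0$, $x_j\in[0,1]$, and each $P_i$ is a product of at most $p\ge1$ gating variables, counted with repetition. The factor $a_i(V)\in[0,1]$ allows instantaneous gating or rectification. We assume only that $a_i$ and the rates $\alpha_j,\beta_j\ge0$ are locally Lipschitz. The HH model has $p=4$, or $p=5$ when slow sodium inactivation is added. Inputs are piecewise continuous.

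A spike is a rise of at least 50 mV followed by a fall of at least 50 mV. We write $N(t)$ for the largest number of successive spikes completed in $[0,t]$. Theorems 1 and 2 also hold if one counts upward crossings of $-20$ mV instead. Theorem 3 uses the criterion based on height.

Suppose that a constant current $\mu$ produces a periodic solution $(V_0,x_0)$ with period $T$ and firing rate $f_0>0$. Fix an amplitude $\sigma>0$. An input is *admissible* if $|I(t)-\mu|\le\sigma$ at all times and it has a long-time mean $\bar I$. We start the neuron at $(V_0(0),x_0(0))$ and ask for a function $F$ such that

$$\limsup_{t\to\infty}\left|\frac{N(t)}{f_0t}-F(\bar I)\right|\le\varepsilon\quad\text{for every admissible input.} \tag{3}$$

The neuron is an *ideal integrator* at $(\mu,\sigma)$ if Eq. (3) holds with $\varepsilon=0$ for some $F$. It *integrates with error $\varepsilon$ and gain $\gamma$* if Eq. (3) holds for some $F$ with Lipschitz constant at most $\gamma$. Thus $\gamma$ bounds the sensitivity to the mean, and $\varepsilon$ bounds the sensitivity to fluctuations.

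A neuron is an *ideal differentiator* on an interval of currents if it has three properties:

1. For each constant current in the interval, it settles to a stable resting state.
2. Some input with values in the interval makes it fire at a positive rate.
3. If $I(t)$ and $I(t)+c$ both take values in the interval, the two responses have identical spike times. Each response starts from the resting state for its own initial current.

## Finite conductance prevents ideal integration

Let $B$ be the largest gross current that the channels could pass along the firing cycle with all gates open. We define

$$B=\max_s\sum_iG_i\,a_i(V_0(s))\,|V_0(s)-E_i|,\qquad M=1+\gamma B,\qquad \eta=\min\left\{\frac12,\ \frac{\sigma}{(p+2)B}\right\}. \tag{4}$$

The quantity $B$ is positive because $V_0$ is not constant. It is at most the total conductance times the largest driving force.

**Theorem 1.** *Suppose a neuron of the form of Eqs. (1) and (2) fires periodically at the current $\mu$. Then it is not an ideal integrator at $(\mu,\sigma)$ for any $\sigma>0$. If it integrates with error $\varepsilon$ and gain $\gamma$, then*

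$$\varepsilon\ \ge\ \left(\frac{\eta}{15}\right)^{9(p+2)M}. \tag{5}$$

The bound does not involve the capacitance, the rate functions or the number of channel types.

The idea is to replay the neuron's own voltage waveform at a different speed. A small change of speed needs only a small fluctuating current. For an ideal integrator, the mean ionic current must then be an affine function of the speed, with nonzero slope. However, the mean current is analytic in the speed even when the kinetics are not analytic in voltage. The affine relation would therefore persist to arbitrarily high speeds, where it demands more current than the channels can carry.

## Deriving the lower bound

**Replaying the waveform.** Recovering an input from a prescribed voltage is the usual inversion of a conductance-based model by voltage clamp (see Burghi et al., 2021). Let $\nu(t)$ be piecewise constant with $|\nu-1|\le\eta$. Set $s(t)=\int_0^t\nu$ and $V(t)=V_0(s(t))$. Let $x(t)$ solve Eq. (2) for this voltage, starting from $x_0(0)$, and define $I=C\,dV/dt+I_{ion}(V,x)$. By uniqueness of solutions, $(V,x)$ is the neuron's response to $I$. Its spike count is $N(t)=f_0s(t)+o(t)$.

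We first check that $|I-\mu|\le\sigma$. For one gate, write $r=\alpha+\beta$ and $e(t)=x(t)-x_0(s(t))$. Then

$$\frac{de}{dt}=-re+(1-\nu)\left[\alpha(1-x_0)-\beta x_0\right].$$

The bracket has absolute value at most $r$, and $e(0)=0$, so $|e|\le\eta$ for all time. Averaging Eq. (1) over the original cycle gives $|\mu|\le B$, and hence $|CV_0'|\le2B$. Therefore

$$|I-\mu|\le|\nu-1|\,|CV_0'(s)|+|I_{ion}(V,x)-I_{ion}(V,x_0(s))|\le(2+p)\eta B\le\sigma. \tag{6}$$

**Mean current as a function of speed.** At a constant speed $\nu=1/\lambda$, a gate obeys $dx/ds=\lambda(\alpha-rx)$, with the rates evaluated at $V_0(s)$. If $r$ vanishes along the whole cycle, the gate is constant, and we call this constant $X$. Otherwise the gate converges exponentially to the periodic solution

$$X(s;\lambda)=\int_{-\infty}^s\lambda\,\alpha(s')\exp\left(-\lambda\int_{s'}^sr\right)ds'. \tag{7}$$

This expression is holomorphic for $\operatorname{Re}\lambda>0$. Since $0\le\alpha\le r$, it satisfies $|X|\le|\lambda|/\operatorname{Re}\lambda$. The mean ionic current is consequently holomorphic in the same half-plane:

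$$J(\lambda)=\frac1T\int_0^TI_{ion}\big(V_0(s),X(s;\lambda)\big)\,ds,\qquad |J(\lambda)|\le B\left(\frac{|\lambda|}{\operatorname{Re}\lambda}\right)^p. \tag{8}$$

We write $j(\nu)=J(1/\nu)$. In particular, $|j(\nu)|\le B$ for every real $\nu>0$.

**The mean current is nearly affine.** Take two speeds $\nu_1,\nu_2\in[1-\eta,1+\eta]$ and a fraction $\theta\in[0,1]$. Divide time into epochs of lengths $1,2,3,\dots$. Use speed $\nu_1$ for the first fraction $\theta$ of each epoch and $\nu_2$ for the remainder.

A block at speed $\nu$ passes an ionic charge equal to $j(\nu)$ times its length, up to a uniformly bounded error. By time $t$ there have been $O(\sqrt t)$ blocks, each of length $O(\sqrt t)$, and the capacitive charge is bounded. The input is thus admissible, with mean $\theta j(\nu_1)+(1-\theta)j(\nu_2)$. Eq. (3) gives

$$\left|F\big(\theta j(\nu_1)+(1-\theta)j(\nu_2)\big)-\theta\nu_1-(1-\theta)\nu_2\right|\le\varepsilon. \tag{9}$$

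We may assume $\varepsilon<\eta/4$, since otherwise Eq. (5) already holds. Let $\ell$ be the affine function that agrees with $j$ at $1\pm\eta$, and let $q$ be its slope. By Eq. (9), both $F(j(\nu))$ and $F(\ell(\nu))$ lie within $\varepsilon$ of $\nu$ on $[1-\eta,1+\eta]$. This has two consequences.

First, the values of $F$ at $j(1\pm\eta)$ differ by at least $2\eta-2\varepsilon\ge\eta$. Hence $q\ne0$, and if the gain is $\gamma$, then $\gamma|q|\ge1/2$.

Second, for speeds in this interval, $j(\nu)=\ell(\nu')$ implies $|\nu-\nu'|\le2\varepsilon<\eta/2$. On the smaller interval $|\nu-1|\le\eta/2$, the function $j$ therefore avoids the two values $\ell(1\pm\eta)$. By the intermediate value theorem it takes the value $\ell(1)$ somewhere in the larger interval, and that point must lie in the smaller one. By continuity, $j$ stays between $\ell(1-\eta)$ and $\ell(1+\eta)$ throughout the smaller interval. Each of its values there equals some $\ell(\nu')$, so

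$$|j(\nu)-\ell(\nu)|\le2\varepsilon|q|\qquad\text{for }|\nu-1|\le\eta/2. \tag{10}$$

If $\varepsilon=0$, analyticity gives $j=\ell$ for all $\nu>0$. This contradicts $|j|\le B$ and $q\ne0$, and proves the first statement of Theorem 1.

**Continuing to high speed.** To obtain Eq. (5), we make the continuation quantitative by the classical two-constants method (see Ransford, 1995). Define

$$H(\lambda)=\frac{J(\lambda)-\ell(1/\lambda)}{q}=\frac{J(\lambda)-\ell(1)}{q}-\left(\frac1\lambda-1\right),\qquad d=\frac1{16M}.$$

We have $|\ell(1)|\le B$ and $B/|q|\le2(M-1)$. For $\operatorname{Re}\lambda\ge d$, Eq. (8) then gives

$$|H(\lambda)|\le2(M-1)\left[(|\lambda|/d)^p+1\right]+16M+1\le20M\,(|\lambda|/d)^p.$$

At the real point $\lambda=2d$ we have $|J|\le B$, so $|H(2d)|\ge8M-1-4(M-1)\ge4M$. Now set

$$K(\zeta)=\frac{H(\zeta+d)}{20M}\left(\frac{d}{\zeta+d}\right)^p.$$

The speeds in Eq. (10) correspond to an interval of $\lambda$ that lies in $[4/5,4/3]$ and has length at least $\eta$. Thus there is a real interval $S\subset[1/2,4/3]$ of length $\eta$ such that

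$$|K|\le1\ \text{ for }\operatorname{Re}\zeta\ge0,\qquad |K|\le\varepsilon\ \text{ on }S,\qquad |K(d)|\ge\frac{1}{5\cdot2^p}. \tag{11}$$

We compare $\log|K|$ with the potential

$$\Gamma(\zeta)=\frac1\eta\int_S\log\left|\frac{\zeta+t}{\zeta-t}\right|dt.$$

This function is continuous on the closed right half-plane and harmonic off $S$. It vanishes on the imaginary axis and at infinity. The average of $\log(1/|\zeta-t|)$ over $S$ is at most $\log(2e/\eta)$, so on $S$

$$\Gamma\le\log\frac{16e}{3\eta}\le L,\qquad L=\log\frac{15}{\eta}.$$

The function $\log|K|+(\Gamma/L)\log(1/\varepsilon)$ is subharmonic on the half-plane with $S$ removed. By Eq. (11), its upper limit is at most zero at every boundary point, including infinity. It is therefore at most zero at $\zeta=d$.

Finally, $\log\frac{t+d}{t-d}\ge2d/t$ gives $\Gamma(d)\ge3d/2=3/(32M)$. Hence

$$\log\frac1\varepsilon\le\frac{32}{3}\,M L\log(5\cdot2^p)\le9(p+2)ML.$$

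This is Eq. (5). ∎

## Markov channels and other internal variables

The impossibility of ideal integration does not require independent gates. Replace Eq. (2) by $dx/dt=g(V,x)$, allow a general current $I_{ion}(V,x)$, and assume the following:

- The internal state remains in a compact set. The functions $g$ and $I_{ion}$ extend to a fixed complex neighborhood of this set, where they are holomorphic in $x$ and locally Lipschitz in $(V,x)$.
- For each $\nu>0$, under the voltage clamp $V_0(\nu t)$, all solutions in this set converge to one solution of period $T/\nu$. Its Floquet multipliers lie inside the unit circle.

Finite Markov schemes that are irreducible at each voltage and have locally Lipschitz rates satisfy both assumptions, after one state of each channel is eliminated by normalization.

The period map of $dx/ds=\lambda g(V_0(s),x)$ is analytic in $(x,\lambda)$. By the implicit function theorem, $j$ is real-analytic on $(0,\infty)$, and it is bounded by compactness. Exponential stability at $\nu=1$ keeps the replayed state close to $x_0$ when $\eta$ is small, so $|I-\mu|\le\sigma$ for some $\eta>0$. Convergence within a block is exponential and uniform on the compact set. The derivation of Eqs. (9) and (10) is then unchanged, and $\varepsilon=0$ is again impossible. We do not claim Eq. (5) for this larger class.

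## Fixed-charge channels approach the bound

The right side of Eq. (5) is very small when $M$ is large. This is unavoidable in a bound that ignores the kinetics.

**Theorem 2.** *Let $\mu>0$ and $\sigma=\mu/2$. For every sufficiently large $M$, there is a neuron of the form of Eqs. (1) and (2), with two sodium conductances, one potassium conductance and $p=1$, that fires periodically at $\mu$ and has $B=(M-1)\mu$. It integrates with $F(\bar I)=\bar I/\mu$ and error $\varepsilon\le e^{-M/1000}$.*

Let $\varepsilon^*(M)$ be the infimum of the error over all neurons with a given $p$, gain $1/\mu$, amplitude $\sigma=\mu/2$ and $B\le(M-1)\mu$. For large $M$, the two theorems give

$$\frac{M}{1000}\ \le\ \log\frac1{\varepsilon^*(M)}\ \le\ 9(p+2)\,M\log\big(30(p+2)M\big). \tag{12}$$

In the construction, each gate closes at a rate proportional to the current that its channel carries. A channel that opens fully and then closes fully therefore passes a fixed charge, whatever the voltage does in between. Every spike removes the same net charge, and input that arrives during a spike is still counted. The error comes from incomplete opening and closing, and is exponentially small. The equations and the proof are in Appendix A.

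## An ideal differentiator with a planar boundary

A symmetry of a system's equations can make its response invariant to a transformation of its input (Shoval et al., 2011). We use translation of the voltage. The construction is an exact version of the threshold tracking that Platkiewicz and Brette (2011) obtained from the exponential tails of activation and inactivation curves.

Take $E_{Na}=50$ mV, $E_K=-77$ mV and $k=22$ mV. The neuron has a single gate $h$ with a constant time constant $\tau$, and

$$I_{ion}=G_{Na}\,a_{Na}(V)\,h\,(V-E_{Na})+G_K\,a_K(V)\,h^2(V-E_K)+G_{Leak}(V-E_{Leak}).$$

On the window $W=[-65,45]$ mV we set

$$h_\infty=e^{-(V+65)/k},\qquad a_{Na}=\frac{5\,e^{(V-45)/k}}{50-V},\qquad a_K=\frac{122\,e^{2(V-45)/k}}{V+77}. \tag{13}$$

These curves are monotone with values in $[0,1]$. We continue them as constants outside $W$.

Following Kepler et al. (1992), we replace the gate by its equivalent potential, $h=h_\infty(U)$. Measure time in units of $\tau$, and define

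$$z=e^{(V-U)/k},\quad v=E_{Leak}+\frac{I}{G_{Leak}},\quad \delta=\frac{C}{\tau G_{Leak}},\quad A=\frac{5e^{-5}G_{Na}}{22\,G_{Leak}},\quad D=\frac{122e^{-10}G_K}{22\,G_{Leak}}.$$

For $(V,U)\in W\times W$, the model becomes

$$\delta\frac{dV}{dt}=v-V+k\,\varphi(z),\qquad \frac{dU}{dt}=k\left(1-\frac1z\right),\qquad \varphi(z)=Az-Dz^2. \tag{14}$$

Assume $0<D\le A$ and $A^2<20D$. The *working range* is the interval of currents for which $-65\le v\le45-kA^2/(4D)$. Initial states are taken in $W\times W$.

**Theorem 3.** *For inputs with values in the working range:*

*(a) Adding $c$ to the input, and $c/G_{Leak}$ to the initial values of $V$ and $U$, adds $c/G_{Leak}$ to the whole voltage trace.*

*(b) At every constant current, the unique resting state is stable below the plane*

$$A-2D=1+\delta \tag{15}$$

*and unstable above it. Above the plane there is a periodic oscillation whose period is independent of the current.*

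*(c) For $A=1$, $D=1/14$ and all sufficiently small $\delta$, the neuron is an ideal differentiator on the working range, which has length $33\ \mathrm{mV}\times G_{Leak}$. Any upward step of $1\ \mathrm{mV}\times G_{Leak}$ from rest within this range evokes a spike.*

After multiplication by $G_{Leak}$, Eq. (15) is a plane in the three conductances. The parameters in (c) correspond to $G_{Na}/G_{Leak}\approx650$ and $G_K/G_{Leak}\approx280$, compared with 400 and 120 in the standard HH model.

To prove (a), we check that the square $W\times W$ is invariant. The variable $U$ always moves toward $V$. At $V=45$, the bound $\varphi\le A^2/(4D)$ gives $dV/dt\le0$. At $V=-65$ we have $z\le1$, so $\varphi\ge0$ and $dV/dt\ge0$. Eq. (14) therefore holds for all time, and it is unchanged when the same constant is added to $V$, $U$ and $v$.

For (b), the only equilibrium is $V=U=v+k(A-D)$. Its Jacobian has determinant $1/\delta$ and trace $(A-2D-1-\delta)/\delta$. Above the plane it is a source, so the Poincaré-Bendixson theorem gives a periodic orbit in the square. Translating this orbit gives a periodic solution of Eq. (14) for any other constant current in the range. The translate also lies in the square: on any periodic solution the values of $U$ lie between the extremes of $V$, and evaluating Eq. (14) at those extremes gives $v\le V\le v+kA^2/(4D)$.

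Part (c) requires that the neuron is excitable but has no periodic orbit. We show this in Appendix B.

## Discussion

The two regimes described by Lundstrom et al. (2007) have different limits. Insensitivity to the mean can follow from a symmetry, and channels can realize this symmetry exactly over a finite range of voltages. Insensitivity to fluctuations would require the mean ionic current to be affine in the firing rate, which analyticity and finite conductance together forbid. The leakless integrate-and-fire model escapes this argument because its reset removes a fixed charge at any frequency.

Theorem 3 also bears on the meaning of the boundary. In that neuron the stability boundary is exactly planar, yet crossing it produces an oscillation whose period carries no information about the mean. The onset of sustained activity under constant current need not be the onset of integration.

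Several restrictions remain. Theorem 1 concerns the worst admissible input, and the inputs in its proof are matched to the neuron's own waveform. It gives no bound for one prescribed Gaussian stimulus. For physiological conductances, Eq. (5) lies far below measurable effects, so the variance sensitivity observed in experiments must reflect the particular kinetics of real channels. Both examples use specially chosen kinetics. We have also not determined whether the logarithm in Eq. (12) is necessary.

## Appendix A: The nearly ideal integrator

Measure voltage in mV and time in units of $C\cdot1\,\mathrm{mV}/\mu$, and write $u=I/\mu\in[1/2,3/2]$. Let $R=(M-1)/4$ be large and put $\omega=e^{-R/200}$. The model is

$$\begin{aligned}
V'&=u+R\,m_1(V)h_1+2R\,m_2(V)h_2-Rn,\\
h_1'&=R\rho(V)(1-h_1)-\tfrac{R}{80}\,m_1(V)h_1,\\
h_2'&=R\rho(V)(1-h_2)-\tfrac{R}{50\omega}\,m_2(V)h_2,\\
n'&=\omega^{-2}\,b(V)(1-n)-\tfrac{R}{95}\,n.
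\end{aligned} \tag{16}$$

The four voltage-dependent functions are smooth monotone steps. The function $\rho$ falls from 1 to 0 on $[-56,-55]$. The functions $m_1$, $m_2$ and $b$ rise from 0 to 1 on $[-55,-54]$, $[30-\omega,30]$ and $[30,30+\omega]$, respectively.

We will see that $V$ stays in $[-70,40]$. On this interval, Eq. (16) has the form of Eq. (1), with $E_{Na}=50$, $E_K=-77$ and instantaneous factors $10m_i(V)/(50-V)$ and $7/(V+77)$. Since the cycle reaches $V=30$, we have $B=4R\mu=(M-1)\mu$.

While $V\ge-55$, the two sodium currents carry charges equal to $80$ times the decrease in $h_1$ and $100\omega$ times the decrease in $h_2$. While $V\le30$, the potassium current carries $95$ times the decrease in $n$.

Call a state *ready* if $V=-60$ and $n\le\omega$. We follow one cycle from a ready state. All constants in $O(\cdot)$ are independent of $R$ and of the input.

**Rise.** Let $t_0$ be the first time at which $V=30$. Until then $n\le\omega$, so $V'$ exceeds the sum of the sodium currents by at least $1/4$.

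No sodium current flows between $-60$ and $-56$, so this passage takes at least 2 time units. Hence $h_1,h_2\ge1-\omega$ when $V=-55$. Of the 84 mV between $-54$ and $30$, the sodium currents supply at most $80+100\omega$. This passage also takes at least 2 time units, so $h_1(t_0)\le e^{-R/40}\le\omega$.

By time $t_0$, the first sodium current has therefore carried $80+O(\omega)$, and the potassium current has carried $O(\omega)$. The second sodium current flows only during the last $\omega$ mV of the rise, so it has carried at most $\omega$. Thus $h_2(t_0)\ge0.98$.

**Peak.** Put $t_1=t_0+10\omega/R$. On $[t_0,t_1]$ we have $h_2\ge0.98e^{-1/5}>3/4$, so $V'\ge R/2$. Hence $V\ge30+\omega$ during the final $8\omega/R$ of this interval, and

$$1-n(t_1)\le e^{-8/(R\omega)}+R\omega^2/95\le\omega.$$

**Fall.** Let $t_3$ be the first time after $t_0$ at which $V=-55$. Between $t_0$ and $t_3$, the sodium currents together carry at most $180\omega$. For $t\ge t_1$ we have $n(t)\ge(1-\omega)e^{-R(t-t_1)/95}$. On $[t_1,t_3]$, therefore,

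$$V(t)\le30+\tfrac32(t-t_0)+180\omega-95(1-\omega)\left(1-e^{-R(t-t_1)/95}\right). \tag{17}$$

The right side is convex in $t$. It is below $30$ at $t_2=t_1+200\omega/R$, and below $-55$ at $t_1+400/R$. Since also $V'\ge-R$, we have $t_2<t_3\le t_1+400/R$. It follows that $V\le31$ on $[t_0,t_3]$ and $V<30$ on $[t_2,t_3]$.

On $[t_1,t_3]$ we have $n>1/100$. Once $V\le30-\omega$, the voltage thus falls monotonically, because $V'\le3/2+R\omega-R/100<0$.

**Recovery.** The potassium current carries at most $210\omega$ during $[t_0,t_2]$, and $n(t_2)=1-O(\omega)$. After $t_2$, the gate $n$ decays exponentially. From $t_3$ until $V$ next returns to $-55$,

$$V(t)=-65+95\,n(t)+\int_{t_0}^tu+O(\omega). \tag{18}$$

In particular, $V\ge-66$. The voltage decreases while $Rn>3/2$. Once $Rn\le3/2$, Eq. (18) gives $V\le-63$ up to time $t_1+1$. So $V$ stays below $-55$ until that time, at which $n\le\omega$ and $V\le-63$. Afterward $V'\ge1/4$, and the neuron reaches a ready state.

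**Counting spikes.** The cycle contains exactly one spike under either criterion. The voltage returns to its starting value, the sodium currents have carried $80+O(\omega)$, and the potassium current has carried $95+O(\omega)$. The input has therefore supplied $15+O(\omega)$. Summing over cycles,

$$N(t)=\frac{1+O(\omega)}{15}\int_0^tu+O(1). \tag{19}$$

For $u\equiv1$, the cycle defines a map of the compact convex set of ready states into itself. This map is continuous, because the upward crossings of $30$ and $-60$ are transverse. Brouwer's theorem gives a periodic solution, which we start at its ready state. By Eq. (19), its rate is $f_0=(1+O(\omega))/15$.

Eq. (3) now holds with $F(\bar I)=\bar I/\mu$ and $\varepsilon=O(e^{-(M-1)/800})$. This is at most $e^{-M/1000}$ for large $M$, which proves Theorem 2. ∎

## Appendix B: Rest and excitability of the differentiator

Let $\varphi(z)=z-z^2/14$ and $\delta<1/210$. The working range is $-65\le v\le-32$, and the resting state is stable by Theorem 3(b).

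**Constant input.** Put $w=\log z$ and $y=V'/k$. For constant $v$, Eq. (14) gives

$$w'=y-1+\frac1z,\qquad \delta y'=-y+z\left(1-\frac z7\right)w'.$$

Consider $Z=y-14(1-z)$. Where $Z=0$ and $z<1$, we have $w'=(1-z)(14z+1)/z$, and so

$$\delta Z'=(1-z)\left[-14+\left(1-\frac z7+14\delta\right)(14z+1)\right]\le(1-z)(-1+210\delta)<0. \tag{20}$$

Here we used $z(1-z/7)\le6/7$ for $z\le1$. Thus $Z$ cannot pass from negative to positive while $w<0$.

Suppose there were a nonconstant periodic orbit. Since $U$ is periodic, $w$ takes both signs. At a minimum of $w$ we have $y=1-1/z<0$, so $Z<0$. At the next zero of $w$ we have $Z=y=w'\ge0$, and equality would place the orbit at the equilibrium. Hence $Z>0$ there, contradicting Eq. (20).

By the Poincaré-Bendixson theorem, every solution in the square converges to rest. The convergence is uniform, because the square is compact and the resting state is asymptotically stable.

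**Step input.** Start at rest at the voltage $V_r$ and increase $v$ by 1 mV. The new resting voltage is $V_r+1$. With $\xi=(U-V_r)/k$ and $\Psi(z)=\varphi(z)-\varphi(1)-\log z$,

$$\delta w'=\frac{V_r+1-V}{k}+\varphi(z)-\varphi(1)-\delta\left(1-\frac1z\right)=\frac1{22}-\xi+\Psi(z)-\delta\left(1-\frac1z\right). \tag{21}$$

The derivative $\Psi'=1-z/7-1/z$ is at least $-1/7$ on $[1,5/4]$ and is positive on $[5/4,11/2]$. Hence $\Psi\ge-1/28$ on $[1,11/2]$. Also $0\le\xi'\le1$ while $z\ge1$. Since $1/22>1/28$, Eq. (21) shows that $z$ reaches $11/2$ within a time $O(\delta)$ when $\delta$ is small.

The solution converges to $z=1$, so at some later time $z=11/2$ and $w'\le0$. At that time the first form of Eq. (21) gives

$$V-(V_r+1)\ge22\left[\varphi(11/2)-\varphi(1)-\delta\right]>52\ \mathrm{mV}.$$

The voltage has risen by more than 50 mV, and it falls by more than 50 mV on its way to rest. This is a spike.

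Finally, let $v$ alternate between two values 1 mV apart, with a sufficiently long half-period. By uniform convergence, each upward step begins as close to rest as we wish. By continuous dependence on the initial state, each one evokes a spike, so the firing rate is positive. Invariance of the spike times follows from Theorem 3(a), which completes the proof of Theorem 3. ∎
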